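# Lower Bounds on Splitting in Polymatroid-Based Packing of Branchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuoka and Szigeti (2017) proved that a polymatroid-based capacitated packing of branchings can be found in strongly polynomial time if the demand of each element may be split among several branchings. They also proved that the problem is strongly NP-complete if splitting is forbidden.

We ask how much splitting a polynomial-time algorithm needs when an unsplittable packing is known to exist. For every $N\ge2$ we give a fixed polymatroid, with all demands equal to $N$, for which it is NP-hard to distinguish instances that need no splitting from feasible instances in which every packing splits every element into $N$ distinct branchings. Hence the trivial approximation ratio for the number of branchings, the largest demand, is optimal unless P = NP. For a fixed polymatroid on $k\ge6$ elements, we prove an NP-hard gap between one and $\Omega(2^k/\sqrt k)$ branchings per element. Both results hold in acyclic digraphs without capacities. Conversely, $2^{k-1}$ branchings per element are achievable in polynomial time on all feasible instances without capacities. With capacities, if $k$ is fixed and an unsplittable packing exists, we achieve $2^{O(k)}$ in acyclic digraphs and $2^{2^{O(k)}}$ in general.

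## 1 Introduction

Throughout, $D=(V,A)$ denotes a digraph and $\Delta^-(X)$ is the set of arcs entering $X\subseteq V$. For a nonempty $R\subseteq V$, an *$R$-branching* is an acyclic subgraph containing $R$ in which the vertices of $R$ have in-degree 0 and all other vertices have in-degree 1. It need not be spanning. It is an *arborescence* if $|R|=1$. For a vector $y$ and a set $J$ of coordinates, $y(J)$ is the sum of these coordinates, and $y_J$ agrees with $y$ on $J$ and is zero elsewhere.

**Definition 1.** An *integral polymatroid* $(S,r)$ consists of a finite set $S$ and a monotone submodular function $r:2^S\to\mathbb Z_{\ge0}$ with $r(\emptyset)=0$. We write
$$\mathrm P(r):=\{y\in\mathbb R^S_{\ge0}\mid y(J)\le r(J)\ \ \forall J\subseteq S\},\qquad \mathrm B(r):=\{y\in \mathrm P(r)\mid y(S)=r(S)\}.$$

We refer to [13, Chapter 44] for standard facts on polymatroids.

Edmonds [5] characterized the digraphs that have arc-disjoint spanning branchings with given root sets. Durand de Gevigney, Nguyen and Szigeti [4] treated arborescences under a matroid constraint at each vertex. The following problem of Matsuoka and Szigeti contains both settings.

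**Problem 1** ([12, Problem 8])**.** *Given $D$, capacities $c:A\to\mathbb Z_{\ge0}$, an integral polymatroid $(S,r)$, demands $d:S\to\mathbb Z_{\ge0}$ and nonempty root sets $\pi(s)\subseteq V$, find for each $s\in S$ distinct $\pi(s)$-branchings with positive integer weights such that*

- *(p1) the branchings of $s$ have total weight $d(s)$, for all $s\in S$;*
- *(p2) the branchings containing $a$ have total weight at most $c(a)$, for all $a\in A$;*
- *(p3) $\lambda^v\in\mathrm B(r)$ for all $v\in V$, where $\lambda^v(s)$ is the total weight of the branchings of $s$ containing $v$.*

A solution is called a *packing*, and an instance that has one is *feasible*. Put
$$Z_X:=\{s\in S\mid \pi(s)\cap X\neq\emptyset\},\qquad Z_v:=Z_{\{v\}},\qquad \hat r(J):=\min_{J'\subseteq J}\{r(J')+d(J\setminus J')\}.$$
Then $(S,\hat r)$ is an integral polymatroid with $\mathrm P(\hat r)=\{y\in\mathrm P(r)\mid y\le d\}$.

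**Theorem 1** (Matsuoka–Szigeti [12])**.** *An instance of Problem 1 is feasible if and only if*
$$d_{Z_v}\in\mathrm P(r)\quad\text{for all }v\in V,\tag{1}$$
$$c(\Delta^-(X))\ge r(S)-\hat r(Z_X)\quad\text{for all nonempty }X\subseteq V.\tag{2}$$
*If so, a packing can be found in strongly polynomial time.*

The same paper shows that asking for a single arborescence per element makes the problem strongly NP-complete. That reduction uses tight capacities and an unbounded ground set. It leaves open whether a little splitting, or a little extra capacity, restores tractability.

The number of branchings has been studied in the spanning case $r(J)=d(J)$. Gabow and Manu [7] find packings with at most $|A|+|V|-2$ distinct arborescences from one root. Lee and Leston-Rey [11] find packings with at most $|A|+|S|-1$ branchings. We know of no earlier result on approximating this number under a polymatroid constraint.

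We show that, even if no splitting is necessary, no polynomial-time algorithm can guarantee anything better than splitting every demand into units, unless P = NP. We also show that the number of branchings such an algorithm needs can be exponential in $|S|$. The source of hardness is hypergraph colouring. A hypergraph is *$t$-colourable* if its vertices can be given $t$ colours so that no hyperedge is monochromatic.

**Theorem 2** (Dinur–Regev–Smyth [3])**.** *For every constant $t\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from 3-uniform hypergraphs that are not $t$-colourable.*

Section 2 formulates our question and summarizes the answers. Section 3 proves the lower bounds, and Section 4 gives algorithms that limit how far they can be raised. Section 5 lists what remains open.

## 2 Problem setting

Let $k:=|S|$ and $d_{\max}:=\max_{s}d(s)$. We borrow the following terminology from the splittable flows of Baier, Köhler and Skutella [1].

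**Definition 2.** A packing is *$\ell$-splittable* if each element has at most $\ell$ branchings, and *unsplittable* if it is 1-splittable. Its *size* is the number of branchings, summed over the elements. A set $J\subseteq S$ is a *whole base* if $d_J\in\mathrm B(r)$.

In an unsplittable packing, (p3) says that the elements reaching each vertex form a whole base.

**Problem 2.** *Given an instance of Problem 1 that is promised to have an unsplittable packing, find an $\ell$-splittable packing.*

Every packing is $d_{\max}$-splittable, so Theorem 1 solves Problem 2 for $\ell=d_{\max}$. Table 1 shows what we prove about other values of $\ell$.

| Instances | Polynomial time | NP-hard |
|---|---|---|
| fixed $d_{\max}\ge2$ | $d_{\max}$ (Theorem 1) | $d_{\max}-1$ (Theorems 3, 4) |
| uncapacitated | $2^{k-1}$ (Theorem 6) | $\Omega(2^k/\sqrt k)$ (Theorem 5) |
| acyclic, fixed $k$ | $2^{O(k)}$ (Theorem 7) | $\Omega(2^k/\sqrt k)$ (Theorem 5) |
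| general, fixed $k$ | $2^{2^{O(k)}}$ (Theorem 8) | $\Omega(2^k/\sqrt k)$ (Theorem 5) |

Table 1: Values of $\ell$ for which Problem 2 is easy or hard.

Here an instance is *uncapacitated* if $c(a)\ge r(S)$ for all $a\in A$. Then (p2) follows from (p3). Hardness for such instances therefore persists under any violation of the capacities.

Note that (1) implies
$$\hat r(J)=d(J)\quad\text{for all }v\in V\text{ and }J\subseteq Z_v.\tag{3}$$

**Lemma 1.** *An uncapacitated instance satisfying (1) is feasible if every vertex is reachable from some vertex $v$ with $d(Z_v)=r(S)$.*

*Proof.* Condition (2) holds if an arc enters $X$. Otherwise $X$ contains such a vertex $v$, and $\hat r(Z_X)\ge\hat r(Z_v)=r(S)$ by (3). □

## 3 Lower bounds

We first give a reduction that takes a gadget as a parameter. Two choices of the gadget then yield the two lower bounds.

### 3.1 The reduction

**Definition 3.** A *splitter* consists of

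- an integral polymatroid $(Q,q)$ with $q(Q)=2h$ for a positive integer $h$,
- demands $d:Q\to\mathbb Z_{>0}$ and a whole base $Y\subseteq Q$,
- an arborescence $F$ with root $o$, and
- sets $W_f\subseteq Q$ with $d_{W_f}\in\mathrm P(q)$ and $d(W_f)=h$, for $f\in V(F)$, which together with $Y$ cover $Q$.

Let $Q_f$ be the union of $Y$ and the sets $W_{f'}$ for all $f'$ on the path from $o$ to $f$. A vector $y\in\mathrm B(q)$ is *admissible at $f$* if it agrees with $d$ on $W_f$ and vanishes outside $Q_f$.

Given a splitter, add a set $G=\{g_1,g_2\}$ of two new elements, each of demand $h$. On $S:=Q\cup G$ define
$$r(J):=\min\{q(J\cap Q)+h|J\cap G|,\ 3h\}.\tag{4}$$
This is a truncation of a direct sum, so $(S,r)$ is an integral polymatroid. We have $r(S)=3h$, and $r$ agrees with $q$ on subsets of $Q$. By (4),
$$Y\cup\{g_1\},\quad Y\cup\{g_2\}\quad\text{and}\quad W_f\cup G\ \ (f\in V(F))\quad\text{are whole bases of }(S,r).\tag{5}$$
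The idea is that $g_1$ and $g_2$ together complete every $W_f$ without splitting. A vertex that receives only half of their total demand must collect a full base of $q$.

For a hypergraph $\mathcal H=(U,E)$ with nonempty hyperedges, define an instance $I(\mathcal H)$ as follows. The digraph consists of a vertex $x$, the set $U$, and a copy $F^e$ of $F$ for each $e\in E$. We write $f^e$ for the copy of $f$ in $F^e$. Add the arcs $xu$ for $u\in U$ and $uo^e$ for $u\in e\in E$. All capacities are $3h$. The root sets are given by
$$Z_x:=W_o\cup G,\qquad Z_u:=Y\ \ (u\in U),\qquad Z_{f^e}:=W_f.$$
The instance is acyclic and uncapacitated.

The way $\mathcal H$ is encoded in the digraph is standard. Hoppenot, Martin and Szigeti [9] use hypergraph 2-colouring, in the form of monotone not-all-equal satisfiability, to prove hardness of another arborescence packing problem. Reading $T$ Boolean assignments as one colouring with $2^T$ colours, as we do in (c) below, comes from Guruswami, Håstad and Sudan [8].

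**Lemma 2.** *The following hold.*

*(a) $I(\mathcal H)$ is feasible.*

*(b) If $\mathcal H$ is 2-colourable, then $I(\mathcal H)$ has an unsplittable packing.*

*(c) Suppose that $\mathcal H$ is not $2^T$-colourable. Then, for every packing in which $g_1$ and $g_2$ have at most $T$ branchings in total, there is $e\in E$ such that the restriction of $\lambda^{f^e}$ to $Q$ is admissible at $f$ for all $f\in V(F)$.*

*Proof.* (a) Condition (1) follows from (5). Every vertex is reachable from $x$, and $d(Z_x)=3h$. So Lemma 1 applies.

(b) Let $U_1,U_2$ be the colour classes. Give each $s\in Q$ the branching $(\pi(s),\emptyset)$. The arborescence of $g_i$ consists of the arcs $xu$ for $u\in U_i$ and, for each $e\in E$, of one arc from $e\cap U_i$ to $o^e$ together with all of $F^e$. The elements reaching any vertex form one of the sets in (5).

(c) Colour $u\in U$ by the set of branchings of $g_1$ and $g_2$ that contain $u$. This uses at most $2^T$ colours, so all vertices of some $e\in E$ have the same colour $\Gamma$. For $u\in e$ we have $\lambda^u(Y)=2h$ and $\lambda^u(S)=3h$. Hence $\Gamma$ has total weight at most $h$.

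Fix $f\in V(F)$. The only root of $g_1$ and $g_2$ is $x$. Thus a branching of theirs that contains $f^e$ also contains a vertex of $e$, and so belongs to $\Gamma$. It follows that
$$\lambda^{f^e}(Q)=3h-\lambda^{f^e}(G)\ge 2h=q(Q).$$
Since $r$ agrees with $q$ on subsets of $Q$, the restriction of $\lambda^{f^e}$ to $Q$ lies in $\mathrm B(q)$. It agrees with $d$ on $W_f=Z_{f^e}$. It vanishes outside $Q_f$, because no other element of $Q$ has a root from which $f^e$ is reachable. □

### 3.2 Splitting into units

Fix $N\ge2$. The *interval splitter* has the ground set $Q=\{z_0,\dots,z_N\}$, where
$$z_i:=\{i+1,\dots,i+N\}\subseteq\{1,\dots,2N\}.$$
Let $q(J)$ be the size of the union of the members of $J$. Let $h:=N$, let all demands be $N$, and put $Y:=\{z_0,z_N\}$. The arborescence $F$ is the path $f_N\to f_{N-1}\to\dots\to f_1$, with
$$W_{f_N}:=\{z_0\},\qquad W_{f_i}:=\{z_i\}\quad(1\le i<N).$$

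**Claim 1.** *If $y$ is admissible at $f_i$, then $y(z_0)=i$.*

*Proof.* For $i=N$ this holds by definition. Let $i<N$. Since $y(z_i)=N$,
$$y(z_0)\le q(\{z_0,z_i\})-N=i.$$
Since $Q_{f_i}=\{z_0,z_i,z_{i+1},\dots,z_N\}$,
$$y(z_0)\ge 2N-q(\{z_i,\dots,z_N\})=2N-(2N-i)=i.\qquad\square$$

**Lemma 3.** *For the interval splitter, if $\mathcal H$ is not $4^N$-colourable, then $z_0$ has exactly $N$ branchings in every packing of $I(\mathcal H)$.*

*Proof.* Each element has at most $N$ branchings. So Lemma 2(c) applies with $T=2N$, and by Claim 1 there is $e\in E$ with $\lambda^{f_i^e}(z_0)=i$ for $i=1,\dots,N$.

For $i<N$, the vertex $f^e_i$ is not a root of $z_0$ and its only in-neighbour is $f^e_{i+1}$. Hence each branching of $z_0$ meets $F^e$ in an initial segment. For every $i$, the branchings whose segment ends at $f^e_i$ have total weight $i-(i-1)=1$. This gives $N$ distinct branchings. □

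To force every element to split, we embed this polymatroid in a symmetric one. Let $\mathcal L_N$ be the polymatroid whose elements are all $N$-dimensional subspaces of $\mathbb F_2^{3N}$. The rank of a set of subspaces is the dimension of their sum.

**Claim 2.** *For the interval splitter, the polymatroid (4) is isomorphic to a restriction of $\mathcal L_N$.*

*Proof.* Take a basis $\alpha_1,\dots,\alpha_{2N},\beta_1,\dots,\beta_N$ of $\mathbb F_2^{3N}$ and map
$$z_i\mapsto\langle\alpha_j\mid j\in z_i\rangle,\qquad g_1\mapsto\langle\beta_j\mid 1\le j\le N\rangle,\qquad g_2\mapsto\langle\beta_j+\alpha_j+\alpha_{N+j}\mid 1\le j\le N\rangle.$$
Each of $g_1,g_2$ is complementary to $\langle\alpha_1,\dots,\alpha_{2N}\rangle$. This gives (4) when $|J\cap G|\le1$.

The space $g_1+g_2$ has dimension $2N$ and is spanned by the vectors $\beta_j$ and $\alpha_j+\alpha_{N+j}$. Each $z_i$ contains one of $\alpha_j,\alpha_{N+j}$ for every $j$, so $g_1+g_2+z_i$ is the whole space. This gives (4) when $G\subseteq J$. □

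**Theorem 3.** *Fix $N\ge2$. Consider feasible, acyclic, uncapacitated instances with the polymatroid $\mathcal L_N$ and all demands equal to $N$. It is NP-hard to distinguish between the following cases:*

*(i) there is an unsplittable packing;*

*(ii) in every packing, every element has $N$ distinct branchings, each of weight 1.*

*Proof.* Let $\mathcal H$ be a 3-uniform hypergraph. By Claim 2, we may regard the elements of $I(\mathcal H)$ as elements of $\mathcal L_N$. For each element $s$ of $\mathcal L_N$, choose a linear automorphism mapping $z_0$ to $s$. Let $I_s$ be a copy of $I(\mathcal H)$ with its elements renamed by this automorphism. Form the disjoint union of the digraphs of all $I_s$, and give each element the union of its root sets. Since $N$ is fixed, this takes polynomial time.

A branching meets only those components in which it has a root. Hence every packing of the union restricts to a packing of each $I_s$, after equal branchings are merged. Conversely, packings of the $I_s$ combine into a packing of the union: list the branchings of an element as $N$ unit copies in each component where it occurs, and unite the copies with the same index. Unsplittable packings combine into an unsplittable one.

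By Lemma 2, the union is feasible, and (i) holds if $\mathcal H$ is 2-colourable. If $\mathcal H$ is not $4^N$-colourable, then Lemma 3 applied to $I_s$ shows that $s$ has $N$ distinct branchings, for every $s$. So (ii) holds. Theorem 2 completes the proof. □

**Corollary 1.** *For each fixed value of $d_{\max}\ge2$, the minimum size of a packing can be approximated in polynomial time within the factor $d_{\max}$, and within no smaller factor unless P = NP.*

*Proof.* In every packing, an element of positive demand has between 1 and $d_{\max}$ branchings. So Theorem 1 attains the factor. In Theorem 3, the minimum size is $|S|$ in case (i) and $N|S|$ in case (ii). □

The unsplittable problem of [12] is stated for arborescences. There too, the largest number of pieces of one element has the full gap.

**Theorem 4.** *Fix $N\ge2$. Consider feasible, acyclic, uncapacitated instances in which all root sets are singletons and all demands equal $N$. It is NP-hard to distinguish those with an unsplittable packing from those with no $(N-1)$-splittable packing. This holds with the polymatroid given as a list of subspaces of $\mathbb F_2^{3N}$.*

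*Proof.* Start from $I(\mathcal H)$ for the interval splitter. Replace each $s\in Q$ by copies $(s,v)$ for $v\in\pi(s)$. The copy $(s,v)$ has the root $v$, the demand $N$ and the same subspace as $s$. The proofs of Lemma 2(a) and (b) are unchanged.

Suppose that $\mathcal H$ is not $4^N$-colourable, and take any packing. Summing $\lambda^v$ over the copies of each element gives a vector $\bar\lambda^v\in\mathrm B(r)$. If $v\in\pi(s)$, then $(s,v)$ contributes $N=r(\{s\})$ to $\bar\lambda^v(s)$. Thus $\bar\lambda^v(s)=N$, and no other copy of $s$ reaches $v$.

The proof of Lemma 2(c) therefore applies to $\bar\lambda$ with $T=2N$. By Claim 1, there is $e\in E$ with $\bar\lambda^{f^e_i}(z_0)=i$ for all $i$. Every path entering $F^e$ passes through $f^e_N$, so the only copy of $z_0$ that reaches $F^e$ is $(z_0,f^e_N)$. As in Lemma 3, this copy has $N$ distinct arborescences. Now apply Theorem 2. □

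The interval splitter also gives an unconditional example. It shows that the bound $|A|+|S|-1$ of [11] does not extend to polymatroids, even up to a constant factor.

**Proposition 1.** *For all $M,N\ge2$, there is a feasible uncapacitated instance on a directed path with $N$ vertices, with $M+N$ elements and singleton root sets, in which $M$ elements need $N$ arborescences each.*

*Proof.* The elements are the sets $p_j:=\{j\}\times z_0$ for $1\le j\le M$ and $z_i^*:=\{1,\dots,M\}\times z_i$ for $1\le i\le N$. The rank is the size of the union, and the demand of a set is its size. On the path $f_N\to\dots\to f_1$, root every $p_j$ at $f_N$ and every $z^*_i$ at $f_i$. Lemma 1 gives feasibility.

The two estimates in Claim 1 become $\lambda^{f_i}(p_j)\le i$ for each $j$ and $\sum_j\lambda^{f_i}(p_j)\ge Mi$. Hence $\lambda^{f_i}(p_j)=i$ for all $i$ and $j$, and we conclude as in Lemma 3. □

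### 3.3 Exponentially many branchings

The interval splitter forces $N$ branchings with about $N$ elements. The next splitter forces exponentially many, by prescribing values that cannot all be subset sums of a short list of weights.

Fix $k\ge6$. Let $C$ be a set of $\kappa:=k-4$ elements, and put
$$m:=\lfloor\kappa/2\rfloor,\qquad K:=\binom{\kappa}{m},\qquad M:=K!+1,\qquad L:=M^{K+1},\qquad h:=2Lm(2\kappa-m).$$
Let $C_1,\dots,C_K$ be the $m$-element subsets of $C$. Set $\varepsilon(C_j):=M^j$, and $\varepsilon(J):=0$ for all other $J\subseteq C$. Define
$$\varphi_\pm(J):=L|J|(2\kappa-|J|)\pm\varepsilon(J)\qquad(J\subseteq C).$$

**Claim 3.** *$(C,\varphi_+)$ and $(C,\varphi_-)$ are integral polymatroids, and $\varphi_\pm(C)\le h$.*

*Proof.* On $\{0,\dots,\kappa\}$, the function $i\mapsto Li(2\kappa-i)$ has first differences at least $L$ and second differences $-2L$. Since $0\le\varepsilon\le L/2$, adding $\pm\varepsilon$ changes a first difference by at most $L/2$ and a second difference by at most $L$. So $\varphi_\pm$ is monotone and submodular.

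As $0<m<\kappa$, we have $\varphi_\pm(\emptyset)=0$ and $\varphi_\pm(C)=L\kappa^2$. Finally, $\kappa/3\le m\le\kappa/2$ gives $h\ge\frac{10}{9}L\kappa^2$. □

Let $Q:=C\cup\{p_+,p_-\}$ and $q:=q_++q_-$, where
$$q_\pm(J):=\begin{cases}h&\text{if }p_\pm\in J,\\ \varphi_\pm(J\cap C)&\text{otherwise.}\end{cases}$$
Each $q_\pm$ arises from $\varphi_\pm$ by adding an element of rank 0 and an element of rank $h\ge\varphi_\pm(C)$ that spans everything. Hence $(Q,q)$ is an integral polymatroid with $q(Q)=2h$.

Put $d(p_\pm):=h$ and $d(z):=h/m=2L(2\kappa-m)$ for $z\in C$. Then $Y:=\{p_+,p_-\}$ is a whole base. Let $F$ be a star with root $o$ and leaves $f_1,\dots,f_K$, and put $W_o:=\{p_+\}$ and $W_{f_j}:=C_j$. We have $d(C_j)=h$, and for $J\subseteq C_j$,
$$q(J)=2L|J|(2\kappa-|J|)\ge 2L|J|(2\kappa-m)=d(J).$$
So these data form a splitter.

**Claim 4.** *If $y$ is admissible at $f_j$, then $y(p_+)=h/2-M^j$.*

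*Proof.* We have $Q_{f_j}=C_j\cup Y$ and $y(C_j)=h$, so $y(p_+)+y(p_-)=h$. Moreover,
$$y(p_\pm)\le q(C_j\cup\{p_\pm\})-h=\varphi_\mp(C_j)=h/2\mp M^j.$$
The two upper bounds sum to $h$, so both are attained. □

**Claim 5.** *No list of at most $K$ real numbers has all of $h,\ h/2-M,\ \dots,\ h/2-M^K$ among its subset sums.*

*Proof.* Otherwise the incidence vectors of the $K+1$ subsets are linearly dependent. By Cramer's rule, they satisfy a nontrivial relation with integer coefficients $\mu_0,\dots,\mu_K$ such that $|\mu_j|\le K!<M$. Hence
$$\mu_0h+\sum_{j=1}^K\mu_j\,(h/2-M^j)=0.$$
Since $M^{K+1}$ divides $h/2$, it divides $\sum_{j=1}^K\mu_jM^j$. If $j\ge1$ were the least index with $\mu_j\ne0$, then $M$ would divide $\mu_j$, which is impossible. So $\mu_1=\dots=\mu_K=0$, and then $\mu_0=0$, a contradiction. □

**Theorem 5.** *For every $k\ge6$, there are a fixed integral polymatroid on $k$ elements and fixed demands with the following property. Among feasible, acyclic, uncapacitated instances with these data, it is NP-hard to distinguish those with an unsplittable packing from those with no $K$-splittable packing, where*
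$$K=\binom{k-4}{\lfloor (k-4)/2\rfloor}=\Theta(2^k/\sqrt k).$$

*Proof.* Use $I(\mathcal H)$ for the splitter above. It has $\kappa+4=k$ elements. By Lemma 2, it is feasible, and it has an unsplittable packing if $\mathcal H$ is 2-colourable.

Suppose that $\mathcal H$ is not $4^K$-colourable and that a $K$-splittable packing exists. By Lemma 2(c) with $T=2K$ and Claim 4, there is $e\in E$ with $\lambda^{f_j^e}(p_+)=h/2-M^j$ for all $j$. These numbers and $h=d(p_+)$ are subset sums of the at most $K$ weights of $p_+$. This contradicts Claim 5. The result follows from Theorem 2. □

This proof does not use the integrality of the weights. Theorem 5 therefore also holds if positive real weights are allowed.

## 4 Upper bounds

We now show that Theorem 5 is tight within a factor $O(\sqrt k)$ for uncapacitated instances. For acyclic instances, it is tight up to the base of the exponential.

### 4.1 Uncapacitated instances

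Each vertex will take the greedy base obtained by ordering the elements by distance. For a single receiver, this rule is known from Slepian–Wolf data gathering [2]. We need that the bases chosen at different vertices fit together.

**Theorem 6.** *Every feasible uncapacitated instance has an $\ell$-splittable packing with $\ell=\min\{d_{\max},|V|,2^{k-1}\}$. Such a packing can be found in strongly polynomial time.*

*Proof.* Let $\delta(s,v)\le\infty$ be the least number of arcs on a path from $\pi(s)$ to $v$. At each vertex $v$, order $S$ by increasing $\delta(\cdot,v)$, breaking ties by one fixed order of $S$. Let $J_v(s)$ be the set of elements preceding $s$, and put
$$y^v(s):=\hat r(J_v(s)\cup\{s\})-\hat r(J_v(s)).$$
Then $y^v\in\mathrm B(\hat r)$. In particular, $y^v\le d$.

No arc enters the set $X$ of vertices from which $v$ is reachable. By (2), $\hat r(Z_X)=\hat r(S)=r(S)$. Hence $y^v\in\mathrm B(r)$, and $y^v(s)=0$ whenever $\delta(s,v)=\infty$. If $v\in\pi(s)$, then $J_v(s)\subseteq Z_v$, so $y^v(s)=d(s)$ by (3).

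Let $B_s$ be a shortest-path $\pi(s)$-branching on the vertices reachable from $\pi(s)$, and let $uv$ be one of its arcs. For $s'\in J_u(s)$,
$$\delta(s',v)\le\delta(s',u)+1\le\delta(s,u)+1=\delta(s,v).$$
If equality holds throughout, then $s'$ precedes $s$ in the fixed order. Thus $J_u(s)\subseteq J_v(s)$, and submodularity gives $y^u(s)\ge y^v(s)$.

Let $\theta_1<\dots<\theta_t$ be the positive values of $y^v(s)$ over $v\in V$, and let $\theta_0:=0$. By the above, each set $\{v\mid y^v(s)\ge\theta_i\}$ induces a $\pi(s)$-branching in $B_s$. Give it the weight $\theta_i-\theta_{i-1}$. These weights sum to $d(s)$, and $\lambda^v=y^v$ for all $v$, so we have a packing.

Clearly $t\le\min\{d_{\max},|V|\}$. Also $t\le2^{k-1}$, since $y^v(s)$ depends only on $J_v(s)\subseteq S\setminus\{s\}$. □

Proposition 1 shows that the term $|V|$ is also attained.

### 4.2 Acyclic instances

**Theorem 7.** *Fix $k$. If $D$ is acyclic and an unsplittable packing exists, then a packing of size $O(k^2 36^k)$ can be found in polynomial time.*

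*Proof.* We first find a solution with real weights and then round it.

Call a vertex $v$ *deficient* if $d(Z_v)<r(S)$. For each deficient $v$, choose $J_v\subseteq S$ with $d(J_v)=r(S)-d(Z_v)$. Also assign the elements of $J_v$ to the arcs entering $v$, so that the demand $b(a)$ assigned to each arc $a$ is at most $c(a)$. The unsplittable packing shows that such a choice exists. One can be found by enumeration, since $k$ is fixed.

For each deficient $v$, cut $[0,1)$ into consecutive intervals of lengths $b(a)/d(J_v)$, one for each arc $a$ entering $v$. Every endpoint has the form $d(J')/d(J)$ with $J'\subseteq J\subseteq S$. So the common refinement of these partitions has at most $3^k$ intervals.

Each interval $\Theta$ of the refinement selects one entering arc at every deficient vertex. As $D$ is acyclic, the selected arcs form a spanning branching whose roots are not deficient. By Lemma 1, the uncapacitated instance on this subgraph is feasible. Solve it by Theorem 6. The arc entering a deficient vertex $v$ then carries exactly $r(S)-d(Z_v)=d(J_v)$.

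Multiply the weights by the length of $\Theta$ and sum over all $\Theta$. Each arc $a$ entering a deficient vertex now carries $b(a)$, and the other arcs carry nothing. We obtain real weights satisfying (p1)–(p3) on at most $T:=3^kk2^{k-1}$ branchings.

Replace each branching of weight $\theta$ by a *bundle* of $\lfloor\theta\rfloor$ numbered copies of weight 1, stored by their multiplicity. For each $s$, add a bundle of copies of $(\pi(s),\emptyset)$ to restore (p1). Now each $\lambda^v$ is an integer vector in $\mathrm P(r)$ with $\lambda^v(S)\ge r(S)-T$.

Process the vertices in topological order. While $\lambda^v(S)<r(S)$, repeat the following step. The load entering $v$ is $\lambda^v(S)-d(Z_v)<d(J_v)$, so some arc $uv$ has a unit of spare capacity. As $\lambda^u$ is already an integer base, the augmentation property of integral polymatroids gives an element $s$ such that $\lambda^u(s)>\lambda^v(s)$ and increasing $\lambda^v(s)$ by 1 keeps $\lambda^v$ in $\mathrm P(r)$. Some copy belonging to $s$ contains $u$ but not $v$. Add the arc $uv$ to it.

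We claim that this copy can always be chosen among the first $T$ of its bundle. Suppose that a later copy contains $u$ but not $v$. By induction it has never been extended. So all copies in its bundle contain $u$, and none contained $v$ initially. Fewer than $T$ copies have been extended to $v$ so far, so one of the first $T$ is available.

There are at most $T+k$ bundles, and each ends with at most $T+1$ distinct branchings. The size is therefore at most $(T+k)(T+1)=O(k^236^k)$. □

### 4.3 General instances

In general we obtain a weaker bound, which still depends only on $k$. In the spirit of Frank and Tardos [6], we pass to small numbers that satisfy the same relevant inequalities as the input.

**Theorem 8.** *Fix $k$ and put $\nu:=2^k+k$. Problem 2 can be solved in polynomial time for $\ell=2\nu\cdot\nu!$.*

*Proof.* Let $\mathcal K\subseteq\mathbb R_{\ge0}^{\nu}$ be the cone of pairs $(r',d')$ such that

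- $r'$ is monotone and submodular with $r'(\emptyset)=0$,
- $d'_J\in\mathrm B(r')$ for every whole base $J$ of the input, and
- $d'(J)\le d'(J')$ whenever $d(J)\le d(J')$.

This cone is pointed and contains $(r,d)$. It is defined by homogeneous constraints with coefficients in $\{0,\pm1\}$. By Cramer's rule, each extreme ray has an integer generator with entries at most $\nu!$.

By Carathéodory's theorem, $(r,d)$ is a nonnegative combination of at most $\nu$ such generators $w_j$. Rounding the coefficients down gives
$$(r,d)=w_0+\sum_{j\ge1} n_jw_j,\qquad n_j\in\mathbb Z_{\ge0},$$
where $w_0\in\mathcal K$ is integral with entries at most $\nu\cdot\nu!$. For fixed $k$, this decomposition can be computed in polynomial time.

For each arc $a$, let $J_a\subseteq S$ maximize $d(J_a)$ subject to $d(J_a)\le c(a)$. For $w_j=(r',d')$, consider the instance with the same digraph and root sets, the polymatroid $r'$, the demands $d'$ and the capacities $d'(J_a)$.

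This instance is feasible. Indeed, take the branchings of the promised unsplittable packing with the weights $d'$, omitting those of weight zero. The second condition on $\mathcal K$ gives (p3). The set $J$ of elements using $a$ satisfies $d(J)\le d(J_a)$, so the third condition gives (p2).

Solve each of these instances by Theorem 1. Add the packing for $w_0$ and $n_j$ times the packing for $w_j$, for all $j\ge1$. The sum satisfies (p1) and (p3) for $(r,d)$, and the load on $a$ is at most $d(J_a)\le c(a)$. Each element has at most $\nu\cdot\nu!$ branchings from $w_0$ and at most $\nu!$ from each other $w_j$. □

## 5 Concluding remarks

Measured by the largest demand, no compromise between the splittable and unsplittable problems of [12] is tractable, unless P = NP. This is so even for one fixed polymatroid and unlimited capacities. Measured by the size $k$ of the ground set, the threshold for Problem 2 is $2^{k-O(\log k)}$ on uncapacitated instances and $2^{\Theta(k)}$ on acyclic ones.

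Two questions remain open. For capacitated digraphs with cycles, our lower bound is exponential in $k$ and our upper bound is doubly exponential. Also, our reductions use the polymatroid in an essential way, so they do not determine the threshold for Problem 2 in the spanning case $r(J)=d(J)$.

## References

[1] G. Baier, E. Köhler and M. Skutella: The $k$-splittable flow problem. *Algorithmica* **42** (2005), 231–248.

[2] R. Cristescu, B. Beferull-Lozano and M. Vetterli: Networked Slepian–Wolf: theory, algorithms, and scaling laws. *IEEE Transactions on Information Theory* **51** (2005), 4057–4073.

[3] I. Dinur, O. Regev and C. Smyth: The hardness of 3-uniform hypergraph coloring. *Combinatorica* **25** (2005), 519–535.

[4] O. Durand de Gevigney, V. H. Nguyen and Z. Szigeti: Matroid-based packing of arborescences. *SIAM Journal on Discrete Mathematics* **27** (2013), 567–574.

[5] J. Edmonds: Edge-disjoint branchings. In *Combinatorial Algorithms* (1973), 91–96.

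[6] A. Frank and É. Tardos: An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7** (1987), 49–65.

[7] H. N. Gabow and K. S. Manu: Packing algorithms for arborescences (and spanning trees) in capacitated graphs. *Mathematical Programming* **82** (1998), 83–109.

[8] V. Guruswami, J. Håstad and M. Sudan: Hardness of approximate hypergraph coloring. *SIAM Journal on Computing* **31** (2002), 1663–1686.

[9] P. Hoppenot, M. Martin and Z. Szigeti: Regular packing of rooted hyperforests with root constraints in hypergraphs. arXiv:2310.13341 (2023).

[10] M. Leston-Rey: Integral packing of branchings in capacitaded digraphs. *Journal of Combinatorial Optimization*, doi:10.1007/s10878-014-9768-3. (Proves the bound of [11] for an algorithm of Schrijver.)

[11] O. Lee and M. Leston-Rey: A faster algorithm for packing branchings in digraphs. arXiv:1306.3480 (2013).

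[12] T. Matsuoka and Z. Szigeti: Polymatroid-based capacitated packing of branchings. Technical Report METR 2017-15, The University of Tokyo (2017).

[13] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency*. Springer (2003).
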